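# A Müntz Theorem for Sigma–Pi Neural Networks and Spectral Analysis Under Reductive Groups

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Sigma–Pi network with gains in a prescribed set $\Lambda$ is a finite sum**

$$\sum_j c_j\, g\Big(\lambda_j\prod_{k=1}^n (x_k-\theta_k^j)\Big),\qquad \lambda_j\in\Lambda .$$

**For every $\Lambda$ we determine the activations $g$ for which these networks are dense in $L^p$ on compact sets. The exceptions are sums of hyper-Bessel functions with a sparse spectrum. In particular, gains in $\Lambda$ are as good as arbitrary gains if and only if $\sum_{\lambda\in\Lambda}(1+|\lambda|)^{-1/n}=\infty$. The method solves Schwartz's spectral analysis problem for every real reductive linear group: each nonzero closed space of functions invariant under translations and the group contains an exponential if and only if the group has at most one independent polynomial invariant. It also gives spectral synthesis for the Poincaré group, and shows that every bounded set of positive measure in Minkowski space has the Pompeiu property.**

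***Index Terms*—$L^p$ approximation, Müntz theorem, Pompeiu problem, Sigma–Pi network, spectral synthesis.**

## I. Introduction

A basic problem about neural networks is to decide which activations, and which weights, allow every function to be approximated. For ridge networks, the activations are characterized in [1], and restricted weights are studied in [2]–[5]. This paper treats both questions together for Sigma–Pi networks.

Let $n\ge2$, $1\le p<\infty$ and $\pi(x)=x_1\cdots x_n$. We assume that $g\circ\pi\in L^p_{loc}(\mathbb R^n)$, so that the networks belong to the spaces considered. No growth condition is imposed. Given a nonempty set $\Lambda\subset\mathbb R\setminus\{0\}$, we call $g$ *$\Lambda$-universal* if the functions

$$g(\lambda\pi(x-\theta)),\qquad \lambda\in\Lambda,\ \theta\in\mathbb R^n, \tag{1}$$

span a dense subspace of $L^p(K)$ for every compact $K$.

When all gains are allowed, the only exceptions are the functions

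$$\sum_{j=0}^{n-1}\sum_{k=0}^{l}a_{jk}t^k(\ln|t|)^j. \tag{2}$$

This was proved for continuous $g$ by Pinkus [6] and by Chen and Wu [7], and in $L^p$ by Luo and Shen [8]. These results rest on invariance under all coordinate dilations. Once the gains are restricted, the span of (1) is in general invariant only under translations and volume-preserving dilations.

This leads to a classical problem. Schwartz [9] proved that every closed translation-invariant subspace of $C(\mathbb R)$ is spanned by exponential monomials. Gurevich [10] showed that in two variables such a space may contain no exponential at all; see [11] for symmetric spaces of higher rank. Schwartz's conclusion is restored by invariance under rotations (Brown, Schreiber and Taylor [12]) or under all coordinate dilations [6]. In the first case one can average over the group, and in the second one can contract to the origin. Neither is possible for volume-preserving dilations or for the Lorentz group. We give a method that covers all reductive groups, and use it to characterize $\Lambda$-universality.

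Section II states the results. Section III contains the lemmas, and Section IV proves the theorems.

## II. Main Results

Functions are complex valued, which does not affect density. Define the hyper-Bessel functions

$$Y_j(c,t)=\frac{\partial^j}{\partial s^j}\bigg|_{s=0}\ |t|^s\sum_{l\ge0}\frac{(ct)^l}{\big((s+1)\cdots(s+l)\big)^n},\qquad 0\le j<n,\ c\in\mathbb C.$$

For a multiplicity function $m:\mathbb C\to\{0,1,2,\dots\}$, consider the finite sums

$$\sum_c\ \sum_{j<n}\ \sum_{k<m(c)}a_{cjk}\,\partial_c^kY_j(c,t). \tag{3}$$

The terms with $c=0$ give exactly the functions (2). We call $g$ a *Bessel sum with spectrum $m$* if there are sums $g_N$ of the form (3) such that $\chi*(g_N\circ\pi)\to\chi*(g\circ\pi)$ locally uniformly, for each $\chi$ in some approximate identity of test functions.

*Theorem 1:* The function $g$ fails to be $\Lambda$-universal if and only if it is a Bessel sum with a spectrum $m$ satisfying

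$$\sum_{c\in\mathbb C}\frac{\sup_{\lambda\in\Lambda}m(c/\lambda)}{(1+|c|)^{1/n}}<\infty. \tag{4}$$

In that case, the span of (1) is not dense in $L^p(K)$ for any $K$ with an interior point.

*Corollary 2:* Every $g$ that is not a.e. of the form (2) is $\Lambda$-universal if and only if

$$\sum_{\lambda\in\Lambda}(1+|\lambda|)^{-1/n}=\infty.$$

Thus the gains $k^n$, $k=1,2,\dots$, are as good as all real gains, while the gains $k^{n+\varepsilon}$ are not.

For the general result, let $n\ge1$ and let $\mathcal X$ be $L^p_{loc}(\mathbb R^n)$ or $C(\mathbb R^n)$. Call $H\subset GL_n(\mathbb R)$ *reductive* if it is closed under transposition and is an open subgroup of a real algebraic group. Let $G$ be its Zariski closure in $GL_n(\mathbb C)$, and let $r(H)$ be the largest number of algebraically independent $H$-invariant polynomials.

An *$H$-variety* is a closed subspace of $\mathcal X$ invariant under translations and under $H$. An *exponential monomial* is a function $q(x)e^{z\cdot x}$, where $q$ is a polynomial and $z\in\mathbb C^n$. For a form $P$ of degree $d\ge2$, let $\mathcal S(m)$ be the closed span in $\mathcal X$ of the smooth solutions of the equations

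$$(P(\partial)-c)^{m(c)}u=0,\qquad c\in\mathbb C,$$

taken one at a time. Call $m$ *thin* if $\sum_c m(c)(1+|c|)^{-1/d}<\infty$.

*Theorem 3:* Let $H$ be reductive.

1) Every nonzero $H$-variety contains an exponential $e^{z\cdot x}$ if and only if $r(H)\le1$.
2) Suppose that $r(H)=0$, or that $H$ is connected and has a real invariant form $P$ for which $\{z\in\mathbb C^n:P(z)=1\}$ is one $G$-orbit. Then every $H$-variety is the closed span of its exponential monomials.
3) In the latter case, suppose also that $\deg P\ge3$ or that $P$ is an indefinite quadratic form. Then an $H$-variety is different from $\mathcal X$ if and only if it lies in $\mathcal S(m)$ for some thin $m$.

*Corollary 4:* Let $H$ be $SO_0(a,b)$ with $a,b\ge1$, or the group of positive diagonal matrices of determinant one with $n\ge2$. Let $\Omega\subset\mathbb R^n$ be a bounded set of positive measure. If $f\in L^1_{loc}(\mathbb R^n)$ has integral zero over $h\Omega+y$ for all $h\in H$ and $y\in\mathbb R^n$, then $f=0$ a.e.

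*Remark 5:* Theorem 3 contains the results of [6], [9], [10] and [12] on invariant subspaces quoted above. Parts 2) and 3) apply to both families in Corollary 4, and to $SL_k\times SL_k$ acting on $k\times k$ matrices, $k\ge2$, with $P=\det$. Corollary 4 is false for Euclidean motions, where a ball is a counterexample [12].

## III. Some Notations and Lemmas

The letter $C$ denotes constants that may change, and $\mathbb B(R)$ is the ball $|z|<R$ in $\mathbb C^n$. For a compactly supported distribution $\mu$, put $\hat\mu(z)=\langle\mu,e^{-z\cdot x}\rangle$ and $\hat\mu(\partial)f=\mu*f$. The *support* of $\hat\mu$ means that of $\mu$.

Let $\mathcal A_0$ be the set of transforms of test functions. By the Paley–Wiener theorem, an entire function of exponential type $R$ that decreases rapidly on $i\mathbb R^n$ belongs to $\mathcal A_0$ and has support in $|x|\le R$. Fourier inversion gives the following principle.

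**(P)** If $\Psi_N,\Psi\in\mathcal A_0$ have supports in a fixed ball and $\Psi_N\to\Psi$ in $L^1(i\mathbb R^n)$, then $\Psi_N(\partial)f\to\Psi(\partial)f$ locally uniformly for each $f\in\mathcal X$.

We use cutoffs of Ehrenpreis's type. Fix an even test function $\beta\ge0$ of integral one with $|\hat\beta(z)|\le(1+|z|^2)^{-1}$ on $i\mathbb R^n$. A high convolution power of any even probability bump will do. For a positive integer $\kappa$, put $E_N(z)=\hat\beta(z/N)^{\kappa N}$. The supports of the $E_N$ lie in a fixed ball, $E_N\to1$ pointwise, and

$$|E_N(z)|\le(1+|z|^2/N^2)^{-\kappa N},\qquad z\in i\mathbb R^n. \tag{5}$$

A *weight* is a nondecreasing function $\omega\ge0$ with $\int_1^\infty\omega(t)t^{-2}dt<\infty$. It satisfies $\omega(t)=o(t)$. Given $\omega$, let $r_1\le r_2\le\cdots$ list each $2^j$, $j\ge0$, exactly $\lceil2\omega(2^{j+2})\rceil+1$ times, and put $M_k=r_1\cdots r_k$. Then

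$$\sum_k 1/r_k<\infty,\qquad r_k\le2^k,\qquad \sup_k t^k/M_k\ge e^{\omega(t)}\quad(t\ge2).$$

Call a test function $\chi$ *adapted* to $\omega$ if $|\partial^\alpha\chi|\le C_\varepsilon\varepsilon^{|\alpha|}M_{|\alpha|}$ for every $\varepsilon>0$. These functions form a non-quasianalytic Denjoy–Carleman class [17]. It contains an approximate identity and is stable under differentiation, linear changes of variables and multiplication by entire functions. Its continuous functionals are called ultradistributions. For adapted $\chi$, the function $\hat\chi(z)e^{\omega(|z|)}$ decreases rapidly on $i\mathbb R^n$.

For an $H$-variety $V$, let

$$I=\{\hat\mu:\ \mu*f=0\text{ for all }f\in V\}.$$

This is an ideal, stable under $F\mapsto F\circ h$ for $h\in H$ and under distributional limits with bounded supports. By the Hahn–Banach theorem, $V$ consists of all $f\in\mathcal X$ annihilated by $I$.

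Let $L_1,\dots,L_e$ be a basis of the Lie algebra of $H$. It is a complex basis of the Lie algebra $\mathfrak g$ of $G$. For $F\in I$, expand

$$F(e^{t\cdot L}z)=\sum_\alpha t^\alpha F_\alpha(z),\qquad t\in\mathbb C^e .$$

Differentiation in real $t$ shows that $F_\alpha\in I$, with support in that of $F$. We have $|F(z)|\le C(1+|z|)^Ce^{C|\operatorname{Re}z|}$. Cauchy's estimates with radii $R$ and $N/|z|$ therefore give

$$|F_\alpha(z)|\le R^{-|\alpha|}e^{C_R(1+|z|)},\qquad z\in\mathbb C^n, \tag{6}$$

$$|F_\alpha(z)|\le e^{CN}(|z|/N)^{|\alpha|+C},\qquad z\in i\mathbb R^n,\ |z|\ge N\ge1. \tag{7}$$

Put $U=G\cap U(n)$ and $F^*(z)=\max_{u\in U}|F(uz)|$. Every element of $G$ is $ue^Z$ with $u\in U$ and $Z\in\mathfrak g$ Hermitian. If $H$ is connected, so is $U$, and there is an $R_0\ge1$ such that every $u\in U$ equals $e^{t\cdot L}$ with all $|t_i|\le R_0$.

The first three lemmas are known. Lemma 1 is due to Malgrange, Ehrenpreis and Palamodov, and Lemma 2 to Skoda. Lemma 3 collects Hilbert's finiteness theorems and results of Kempf–Ness and Richardson–Slodowy.

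*Lemma 1 [13, Sec. 7.6]:* The exponential monomial solutions of a homogeneous system of linear partial differential equations with constant coefficients span a dense subspace of its solutions in $C^\infty(\mathbb R^n)$.

*Lemma 2 [14]:* Let $T$ and $\gamma=(\gamma_1,\dots,\gamma_s)$ be holomorphic on a ball in $\mathbb C^n$, with $A=\int|T|^2|\gamma|^{-4n-2}<\infty$. Then $T=\sum w_j\gamma_j$ with holomorphic $w_j$ satisfying $\int|w|^2|\gamma|^{-4n}\le2A$.

*Lemma 3 [15], [16]:*

1) The ring $\mathbb C[z]^G$ is integrally closed and separates closed orbits. It is a finite module over a polynomial ring generated by $r(H)$ homogeneous invariants. Each isotypic component of $\mathbb C[z]$ is a finite $\mathbb C[z]^G$-module.
2) An orbit is closed if and only if it contains a point $v$ with $\langle Zv,v\rangle=0$ for all $Z\in\mathfrak g$.
3) For every $z$ there is a Hermitian $Z\in\mathfrak g$ such that $e^{sZ}z$ converges, as $s\to+\infty$, to a point with closed orbit.

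The ideal $I$ need not be stable under $U$. The next lemma nevertheless lets us use Weyl's unitary trick. Call an entire function $T$ *accessible* if there are $F^1,\dots,F^s\in I$ and a constant $C$ such that, for all large integers $N$,

$$\Big|T-\sum_i\sum_{|\alpha|\le CN}w_{i\alpha}F^i_\alpha\Big|\le e^{-N}\quad\text{on }\mathbb B(N), \tag{8}$$

where the $w_{i\alpha}$ may depend on $N$, and are holomorphic and bounded by $e^{CN}$ on $\mathbb B(2N)$.

*Lemma 4:* If $T$ is accessible, $\chi$ is a test function and $T\hat\chi\in\mathcal A_0$, then $T\hat\chi\in I$.

*Proof:* The homogeneous part of degree $k$ of $w_{i\alpha}$ is bounded by $e^{CN}(|z|/2N)^k$. Replace each $w_{i\alpha}$ in (8) by its Taylor polynomial of degree $C_1N$. The sum becomes some $\Psi_N\in I$, with support in a fixed ball. If $C_1$ is large, (6) gives $|T-\Psi_N|\le2e^{-N}$ on $\mathbb B(N)$. By (7),

$$|\Psi_N(z)|\le(1+|z|^2/N^2)^{C_2N},\qquad z\in i\mathbb R^n,\ |z|\ge N.$$

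Take $\kappa\ge C_2$ in (5). On $i\mathbb R^n$, the functions $\Psi_NE_N\hat\chi\in I$ converge pointwise to $T\hat\chi$ and are dominated by $(|T|+2)|\hat\chi|$. Now apply (P). ■

*Lemma 5:* Let $H$ be connected. Suppose that $r(H)=0$, or that $r(H)=1$ and $I$ contains a nonzero invariant polynomial $b$. Then $V$ is the closed span of its exponential monomials.

*Proof:* Put $b=0$ in the first case. In both cases $\mathbb C[z]^G/(b)$ is finite dimensional. Let $\mathfrak a=I\cap\mathbb C[z]$, and let $\mathcal O$ be the space of entire functions. For $F\in I$ and a matrix coefficient $\phi$ of a finite-dimensional representation of $U$, set

$$F^\phi(z)=\int_U\phi(u)F(uz)\,du.$$

The Taylor polynomials of $F^\phi$ lie in a fixed finite sum of isotypic components. By Lemma 3 they lie in $\mathcal M+b\,\mathbb C[z]$, for a finite-dimensional space $\mathcal M$ of polynomials. The space $b\mathcal O$ is closed, hence so is $\mathcal M+b\mathcal O$. Thus $F^\phi=q+bw$ with $q\in\mathcal M$. Division by a polynomial preserves exponential type, so $w$ may be taken of exponential type.

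We also have $F^\phi=\sum c_\alpha F_\alpha$ with $|c_\alpha|\le CR_0^{|\alpha|}$. By (6), $q=F^\phi-bw$ is accessible. Lemma 4 gives $q\hat\chi\in I$ for every $\chi$, so $q\in\mathfrak a$. Therefore $F^\phi\in\mathfrak a\mathcal O$. By the Peter–Weyl theorem, $F$ is in the closure of $\mathfrak a\mathcal O$.

If an exponential monomial $f$ is annihilated by $\mathfrak a$, then $T\mapsto T(\partial)f(x)$ is a continuous functional on $\mathcal O$ that vanishes on $\mathfrak a\mathcal O$. It therefore vanishes on $I$, so $f\in V$. Smooth functions are dense in $V$ and are annihilated by $\mathfrak a$, so Lemma 1 finishes the proof. ■

*Lemma 6:* Let $H$ be connected, $F^1,\dots,F^s\in I$ and $\theta>0$. If an entire function $T$ satisfies

$$|T(z)|\le e^{C(1+|z|)}\max_i\,(F^i)^*(z)^\theta,$$

then $T^k$ is accessible whenever $k\theta\ge2n+1$.

*Proof:* Put $\gamma_{i\alpha}=(2R_0)^{|\alpha|}F^i_\alpha$. On $\mathbb B(3N)$ we have

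$$|\gamma_{i\alpha}|\le2^{-|\alpha|}e^{CN},\qquad (F^i)^*\le\sum_\alpha2^{-|\alpha|}|\gamma_{i\alpha}|.$$

Given $b>0$, choose $A$ so that the terms with $|\alpha|>AN$ contribute at most $e^{-bN}$ to this sum. Let $\gamma$ consist of the $\gamma_{i\alpha}$ with $|\alpha|\le AN$ and the constant function $e^{-bN}$. Then $|\gamma|\le e^{C_1N}$ and $|T|\le e^{C_1N}|\gamma|^\theta$ on $\mathbb B(3N)$, with $C_1$ independent of $b$.

Lemma 2 and the mean value inequality give

$$T^k=\sum w_{i\alpha}\gamma_{i\alpha}+w_0e^{-bN},$$

where all the $w$'s are bounded by $e^{C_2N}$ on $\mathbb B(2N)$, and $C_2$ is independent of $b$. Taking $b=C_2+1$ gives (8). ■

In Lemmas 7 and 9, $H$ is connected and $r(H)=1$. The invariant ring is then a normal graded domain of dimension one, so it is $\mathbb C[P]$ for a form $P$. We take $P$ real and positive somewhere on $\mathbb R^n$.

For each sign that $P$ takes, let $v_\pm$ be a point of least norm in $\{x\in\mathbb R^n:P(x)=\pm1\}$. Minimality gives $\langle L_iv_\pm,v_\pm\rangle=0$, so $Gv_\pm$ is closed by Lemma 3.

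*Lemma 7:* Let $v$ be $v_+$ or $v_-$, and let $F$ be entire of exponential type. There are $\theta,C>0$ such that

$$|F(\zeta v)|\le e^{C(1+|z|)}F^*(z)^\theta\qquad\text{whenever }P(z)=P(\zeta v)\ne0.$$

*Proof:* By Lemma 3, some $e^{sZ}z$ converges to a point $z_0\in G\zeta v$. Since $Z$ is Hermitian, $|z_0|\le|z|$. The function $s\mapsto F(ue^{sZ}z)$ is bounded on $\operatorname{Re}s\ge0$, and $e^{sZ}\in U$ for imaginary $s$. Hence $F^*(z_0)\le F^*(z)$. We may therefore assume that $z\in G\zeta v$.

The function

$$R\mapsto\sup_{y\in Gv,\ |y|\le R}\ \inf\{\|h^{-1}\|:h\in G,\ hv=y\}$$

is finite, because $Gv$ is closed and the orbit map is open. It is semialgebraic, so it grows at most polynomially. Also, $|z/\zeta|$ is bounded below. Thus we can write $z=ue^Z\zeta v$, with $u\in U$ and a new Hermitian $Z\in\mathfrak g$, so that $\|e^{-Z}\|\le C|z/\zeta|^a$ for a fixed $a\ge1$. Consequently $|e^{-Z/a}\zeta v|\le C|z|$.

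The function $\psi(s)=\ln F^*(e^{sZ}\zeta v)$ is subharmonic and depends only on $\operatorname{Re}s$. It is therefore convex, or identically $-\infty$. We have

$$\psi(0)\ge\ln|F(\zeta v)|,\qquad \psi(1)=\ln F^*(z),\qquad \psi(-1/a)\le C(1+|z|).$$

Convexity gives the assertion with $\theta=1/(1+a)$. ■

*Lemma 8:* Let $P$ be a form of degree $d\ge2$, let $m$ be thin, and put

$$\Theta_m(s)=s^{m(0)}\prod_{c\ne0}(1-s/c)^{m(c)}.$$

There is a weight $\omega$ such that every subproduct of $\Theta_m(P(z))$ is bounded by $e^{\omega(|z|)}$ on $\mathbb C^n$. For adapted $\chi$, the function $\Theta_m(P)\hat\chi$ belongs to $\mathcal A_0$ and annihilates $\mathcal S(m)$, and its support can be made arbitrarily small. An exponential monomial in $\mathcal S(m)$ with exponent $z$ is annihilated by $(P(\partial)-P(z))^{m(P(z))}$.

*Proof:* Take

$$\omega(t)=m(0)\ln(1+Ct^d)+\sum_{c\ne0}m(c)\ln(1+Ct^d/|c|).$$

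This is a weight, since $\int_0^\infty\ln(1+t^d/|c|)t^{-2}dt=C_d|c|^{-1/d}$. So $\Theta_m(P)$ has exponential type zero, which gives the claim about supports. For each $c$, we have $\Theta_m(P)\hat\chi=(P-c)^{m(c)}F$ with $F\in\mathcal A_0$. Hence $\mathcal S(m)$ is annihilated.

If $c=P(z)$, choose $\chi$ with $\hat\chi(z)\ne0$. Then $F(z)\ne0$, so $F(\partial)$ is injective on exponential monomials with exponent $z$. This proves the last assertion. ■

*Lemma 9:* Suppose that $I$ does not vanish identically on any of the lines $\mathbb Cv_\pm$. Put $Q=P$ if $\deg P\ge2$, put $Q=P^2$ otherwise, and let $d=\deg Q$. There are an entire function $\Theta\not\equiv0$ and a weight $\omega$ such that:

1) $\Theta(\zeta^d)$ has exponential type, and $|\Theta(Q(z))|\le e^{\omega(|z|)}$ on $i\mathbb R^n$;
2) $\Theta(Q)\hat\chi\in I$ for every adapted $\chi$.

If $\deg P\ge3$ or $P$ is an indefinite quadratic form, one can take $\Theta=\Theta_m$ with $m$ thin.

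*Proof:* Choose $F^\pm\in I\cap\mathcal A_0$ with $\varphi_\pm(\zeta)=F^\pm(\zeta v_\pm)\not\equiv0$. It suffices to find $\Theta$ satisfying 1) and

$$|\Theta(Q(z))|\le e^{C(1+|z|)}\max_\pm\,(F^\pm)^*(z)^\theta. \tag{9}$$

Indeed, by Lemmas 6 and 4 a power of $\Theta$ then satisfies both 1) and 2). By continuity, we need to prove (9) only where $P(z)\ne0$.

*Case I: $P$ is linear or a semidefinite quadratic form.* Define $\Theta(\zeta^2)=\varphi_+(\zeta)\varphi_+(-\zeta)$. Since $Q\le0$ on $i\mathbb R^n$, the function $\Theta(Q)$ is bounded there. Lemma 7 gives (9).

*Case II: All other $P$.* Let $\varphi$ be $\varphi_+$ or $\varphi_-$. Let $k$ be its order of vanishing at $0$, and let $\zeta_j$ be its nonzero zeros in the sector $|\arg\zeta|\le5\pi/12$. The function $\varphi(\zeta)e^{-C\zeta}$ is bounded in the right half-plane. The Blaschke condition therefore gives $\sum1/|\zeta_j|<\infty$. Put

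$$b(\zeta)=\zeta^k\prod_j(1-\zeta/\zeta_j).$$

By Lindelöf's theorem, the entire function $\varphi/b$ has exponential type. By Jensen's formula, the mean of $\big|\ln|\varphi/b|\big|$ on $|\zeta|=R$ is at most $C(1+R)$. So $\ln|\varphi/b|\ge-C(1+R)$ at some point of the arc $|\zeta|=R$, $|\arg\zeta|\le\pi/3$.

Apply Harnack's inequality to the positive harmonic function $C(1+R)-\ln|\varphi/b|$ on the region $R/2<|\zeta|<2R$, $|\arg\zeta|<5\pi/12$. It extends the lower bound to the whole arc. Hence $\Theta_\pm(s)=s^k\prod_j(1-s/\zeta_j^d)$ satisfies

$$|\Theta_\pm(\zeta^d)|=\prod_{\epsilon^d=1}|b(\epsilon\zeta)|\le e^{C(1+|\zeta|)}|\varphi_\pm(\zeta)|,\qquad|\arg\zeta|\le\pi/3.$$

If $d\ge3$, every nonzero number is $\zeta^d$ with $\zeta$ in this sector, and we take $\Theta=\Theta_+$. If $d=2$, every nonzero number is $\pm\zeta^2$ with such a $\zeta$, and we take $\Theta(s)=\Theta_+(s)\Theta_-(-s)$. In both cases Lemma 7 gives (9). The zeros of $\Theta$ are thin, so Lemma 8 gives 1). ■

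The next argument removes zeros from an annihilator, as in proofs of Schwartz's theorem; compare [18].

*Lemma 10:* In the setting of Lemma 9, the union of the spaces $V\cap\ker q(Q(\partial))$, over the polynomial divisors $q$ of $\Theta$, is dense in $V$.

*Proof:* The function $\Theta$ has order less than one, and at most $CR$ of its nonzero zeros $c_j$ satisfy $|c_j|\le R^d$. Write

$$\Theta=q_N\Theta^N_{\rm tail},\qquad \Theta^N_{\rm tail}(s)=\prod_{|c_j|>N^d}(1-s/c_j), \tag{10}$$

where $q_N$ is a polynomial. The functions $T_N=\Theta^N_{\rm tail}(Q)$ have uniformly bounded exponential type and tend pointwise to $1$.

If $|Q(z)|\ge2N^d$, then $|q_N(Q(z))|$ is bounded below, so $|T_N(z)|\le C|\Theta(Q(z))|$. Otherwise

$$\ln|T_N(z)|\le C|Q(z)|N^{1-d}\le C\min(N,|z|^2/N).$$

By (5), a large $\kappa$ gives $|E_NT_N|\le Ce^{\omega(|z|)}$ on $i\mathbb R^n$.

Let $f\in V$, let $\chi$ be adapted, and put $f_N=(\hat\chi E_NT_N)(\partial)f\in V$. By (P), $f_N\to\chi*f$. By Lemma 9, $q_N(Q(\partial))f_N=0$. Finally, let $\chi$ run through an approximate identity. ■

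*Lemma 11:* Let $P=\pi$, $\mathcal X=L^p_{loc}$, and let $m$ be thin. Then $g\circ\pi\in\mathcal S(m)$ if and only if $g$ is a Bessel sum with spectrum $m$. If $m$ has finite support, such a $g$ is a finite sum (3).

*Proof:* Write $\square=\partial_1\cdots\partial_n$ and $\vartheta_i=x_i\partial_i$, and define

$$Jg(t)=t\int_{[0,1]^n}g(t\pi(y))\,dy.$$

Then $\square((Jg)\circ\pi)=g\circ\pi$, and termwise integration gives $Y_j-cJY_j=(\ln|t|)^j$. For $j<n$, each term in the expansion of $(\sum_i\ln|x_i|)^j$ omits a variable, so it is annihilated by $\square$. Therefore, as distributions,

$$(\square-c)Y_j(c,\pi)=0,\qquad(\square-c)\,\partial_c^kY_j(c,\pi)=k\,\partial_c^{k-1}Y_j(c,\pi). \tag{11}$$

This shows that $g\circ\pi\in\mathcal S(m)$ for every Bessel sum $g$ with spectrum $m$.

Conversely, let $f=g\circ\pi\in\mathcal S(m)$. Factor $\Theta_m$ as in (10). By Lemma 8, the formula $\chi*u_N=(\hat\chi T_N)(\partial)f$, for adapted $\chi$, defines an ultradistribution $u_N$ with $q_N(\square)u_N=0$. It is invariant under all real diagonal matrices of determinant one. By (P), $\chi*u_N\to\chi*f$. If $m$ has finite support, then $u_N=f$ for large $N$.

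It remains to show that $u_N$ comes from a sum (3). By partial fractions and (11), it suffices to show that an invariant ultradistribution $u$ with $\square u=cu$ is a linear combination of the $Y_j(c,\pi)$.

By invariance, all the $\vartheta_i$ act in the same way on $u$ and on its images under their powers. Since $\pi\square=\vartheta_1\cdots\vartheta_n$, we get $\vartheta_1^nu=c\pi u$. The vector $\mathbf u=(\vartheta_1^ju)_{j<n}$ thus satisfies $\vartheta_i\mathbf u=A(\pi)\mathbf u$, where $A(t)$ is a companion matrix and $A(0)$ is nilpotent.

The Frobenius method gives an entire, everywhere invertible matrix $\Gamma$ with $t\Gamma'=A\Gamma-\Gamma A(0)$. Then $\mathbf w=\Gamma(\pi)^{-1}\mathbf u$ satisfies $\vartheta_i\mathbf w=A(0)\mathbf w$. Hence $\vartheta_i^n\mathbf w=0$ for every $i$.

The kernel of multiplication by $x_1$ consists of the tensors $\delta(x_1)\otimes w$, and that of $\partial_1$ consists of the tensors $1\otimes w$. By induction, the kernel of $\vartheta_1^n$ consists of sums of tensors

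$$1_{\{\pm x_1>0\}}(\ln|x_1|)^j\otimes w,\qquad j<n.$$

Repeating this in each variable shows that $\mathbf w$, and hence $u$, is a locally integrable function.

By invariance, $u$ is a function of $t=\pi(x)$. On each half-line it solves $(t\,d/dt)^nu=ctu$, for which the $Y_j$ form a basis. So $u=(Y+\operatorname{sgn}\cdot\tilde Y)\circ\pi$, where $Y$ and $\tilde Y$ are combinations of the $Y_j$.

Write $\tilde Y-cJ\tilde Y=\ell(\ln|t|)$ with $\ell$ a polynomial. Since $J$ commutes with multiplication by $\operatorname{sgn}$, the equation for $u$ becomes

$$\square\big(\operatorname{sgn}\pi\cdot\ell(\ln|\pi|)\big)=0.$$

The operator $\vartheta_1$ preserves $\ker\square$ and differentiates $\ell$. If $\ell\ne0$, we would obtain $\square\operatorname{sgn}\pi=0$, whereas $\square\operatorname{sgn}\pi=2^n\delta$. Thus $\ell=0$, and so $\tilde Y=0$. ■

The last lemma gives an example of Gurevich's kind whose equations grow slowly enough to be composed with invariants. The construction pushes a common zero to infinity, in the manner of Runge's theorem. As in [19], very small coefficients permit very large degrees.

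*Lemma 12:* Let $d\ge2$. For entire $W$ on $\mathbb C^2$, put $\|W\|_C=\sup|W(w)|e^{-C|w|^{1/d}}$. Let $\mathcal E$ be the space of those $W$ for which some $\|W\|_C$ is finite. There are $A^1,A^2,\ldots\in\mathcal E$ and a linear functional $\Phi$ on $\mathcal E$, bounded for each $\|\cdot\|_C$, such that:

1) the $A^j$ have no common zero, and $|A^j(w)|\le e^{\omega_j(|w|^{1/d})}$ for some weights $\omega_j$;
2) $\Phi(1)\ne0$, and $\Phi(A^jW)=0$ for all $j$ and all $W\in\mathcal E$.

*Proof:* Write $w=(x,y)$. A *state* with center $a\ne0$, order $N\ge1$ and ratio $\theta\in(0,1)$ consists of a polynomial ideal and a functional

$$\mathfrak a=(y-h(x),\,(x-a)^N),\qquad\Phi(W)=\frac1{2\pi i}\oint_{|x-a|=1}W(x,h(x))\,\eta(x)\,dx.$$

Here $h$ is a polynomial and $\eta(x)=\sum_{0\le j\le\theta N}\eta_j(x-a)^{-j-1}$. Put $\ell=1-x/a$. We also allow all these definitions with $x$ and $y$ exchanged. Since $\theta<1$, we have $\Phi(AW)=0$ for $A\in\mathfrak a$.

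*Step 1: Moving the center.* Given $\theta'\in(\theta,1)$, fix $\rho$, $\sigma$ and $b$ with

$$d<1/\rho<\sigma<d\theta'/\theta,\qquad |b|\ge3.$$

For large integers $M$ we construct states $(\mathfrak a',\Phi')$ of order $M$ and ratio $\theta'$. As $M\to\infty$, their centers tend to $b+h(a)$, and:

(i) for each $A\in\mathfrak a$ there are $A'\in\mathfrak a'$ with $\sup|A'-\ell A|e^{-\delta|w|^\rho}\to0$ for every $\delta>0$;

(ii) $\Phi'\to\Phi$ uniformly on each set $\|W\|_C\le1$.

Put $\varepsilon=M^{-\sigma M/N}$. Parametrize the curve $(x-a)(y-h(x))=\varepsilon$ by

$$x=a+\varepsilon/s,\qquad y=s+h(a+\varepsilon/s),\qquad s\ne0.$$

Let $a'$ be the value of $y$ at $s=b$. On $|s-b|\le2$ we have $y-a'=s-b+O(\varepsilon)$. So the branch through $s=b$ is a graph $x=\xi(y)$ over $|y-a'|\le1$, with $|\xi-a|\le\varepsilon$.

Let $\tilde h$ and $\tau$ be the Taylor polynomials of degree $M-1$ of $\xi$ and $(\xi-a)^N$ at $a'$. Set

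$$\mathfrak a'=(x-\tilde h(y),\,(y-a')^M).$$

This ideal contains $(x-a)(y-h(x))-\varepsilon$ and $(x-a)^N-\tau(y)$. If $A=A_1(y-h(x))+A_2(x-a)^N$, it follows that

$$A'=\ell A+\frac{\varepsilon A_1+(x-a)A_2\,\tau(y)}{a}\in\mathfrak a'.$$

Cauchy's estimates give $|\tau(y)|\le M^{-\sigma M}(1+|y-a'|)^M$. The supremum in (i) is therefore at most $C\varepsilon+M^{(1/\rho-\sigma)M}e^{O(M)}$, which tends to zero.

For (ii), put $\mu=\lfloor\theta'M\rfloor$ and consider

$$\frac1{2\pi i}\oint_{|x-a|=1}W(x,h(x)+s)\,(1-s/b)^{-\mu}\,\eta(x)\,dx,\qquad s=\frac{\varepsilon}{x-a}.$$

Since $\mu\varepsilon\to0$, this tends to $\Phi(W)$ uniformly on $\|W\|_C\le1$. Use $s$ as the variable, and move the contour from $|s|=\varepsilon$ to $|s|=M^d$. Let $\Phi'(W)$ be the contribution of the pole $s=b$. It is a linear combination of the derivatives of order less than $\mu$ of $W(\xi(y),y)$ at $a'$. These agree with the derivatives of $W(\tilde h(y),y)$, so $(\mathfrak a',\Phi')$ is a state of ratio $\theta'$.

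On the new contour,

$$|W|\le e^{O(M)},\qquad|1-s/b|^{-\mu}\le M^{-d\theta'M}e^{O(M)},\qquad|\eta\,dx|\le C(M^d/\varepsilon)^{\theta N}|ds/s|.$$

The remaining integral is thus at most $M^{(\sigma\theta-d\theta')M}e^{O(M)}$, which tends to zero. This proves (ii).

*Step 2: Iteration.* Fix $\theta_k\uparrow1$. Start with $\mathfrak a_1=(y,x-4)$ and $\Phi_1(W)=W(4,0)$. Step 1 produces states $(\mathfrak a_k,\Phi_k)$ with ratios $\theta_k$, orders $N_k$ and centers $|a_k|\ge4^k$. Let $\rho_k$ be the exponent used at step $k$, and put $\delta_k=2^{-k}(1-d\rho_k)$.

At stage $j$, introduce $A^j_j=\ell_j^{N_j}\in\mathfrak a_j$. Continue it by (i), writing $A^j_{k+1}=\ell_kA^j_k+e^j_k\in\mathfrak a_{k+1}$. At step $k$, take $M$ so large that, for all $j\le k$,

$$|e^j_k(w)|\le2^{-k}e^{\delta_k|w|^{\rho_k}}\ \text{ on }\mathbb C^2,\qquad|e^j_k(w)|\le2^{-N_j-k-2}\ \text{ for }|w|\le j,$$

and $|(\Phi_{k+1}-\Phi_k)(W)|\le2^{-k-1}\|W\|_k$.

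Then $A^j_k$ converges locally uniformly to

$$A^j=\ell_j^{N_j}\prod_{k\ge j}\ell_k+\sum_{k\ge j}e^j_k\prod_{i>k}\ell_i.$$

For $|w|\le j$ we have $\sum_{k\ge j}|\ell_k-1|\le1/3$. There the first term has modulus at least $\frac23\,2^{-N_j}$, and the sum has modulus at most $\frac12\,2^{-N_j}$. So the $A^j$ have no common zero. Moreover, uniformly in $k$,

$$|A^j_k(w)|\le C(1+|w|)^{N_j}\prod_i(1+4^{-i}|w|)\,\exp\sum_i\delta_i|w|^{\rho_i}.$$

The logarithm of the right side is a weight in $t=|w|^{1/d}$, because $\delta_i\int_1^\infty t^{d\rho_i-2}dt=2^{-i}$. This proves 1). Since weights are $o(t)$, it also gives $\|A^j_k-A^j\|_1\to0$.

The functionals $\Phi_k$ converge, uniformly on each set $\|W\|_C\le1$, to a functional $\Phi$ with $|\Phi(1)-1|\le1/2$. Finally, $\Phi(A^jW)=\lim_k\Phi_k(A^j_kW)=0$. ■

## IV. The Proofs of the Theorems

*Proof of Theorem 3:*

*Sufficiency in 1), and 2).* Passing to the identity component does not change $r(H)$, so let $H$ be connected. If $r(H)=0$, Lemma 5 applies.

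Let $r(H)=1$. Whenever the hypothesis of Lemma 9 holds, Lemma 10 exhausts $V$ by $H$-varieties to which Lemma 5 applies. Then $V$ is the closed span of its exponential monomials.

If $1\in V$, then $V$ contains an exponential. If $1\notin V$, some $F\in I$ has $F(0)\ne0$, so the hypothesis of Lemma 9 holds. Thus a nonzero $V$ always contains a nonzero exponential monomial. Applying a constant coefficient differential operator to it gives an exponential in $V$.

Suppose now that $\{P=1\}$ is one orbit. Then $r(H)=1$, and $P$ generates the invariants because this level set is irreducible. After a change of sign, we may assume that $P$ is positive somewhere on $\mathbb R^n$. If $I$ vanishes on one of the lines $\mathbb Cv_\pm$, it vanishes on the $H$-translates of that line. By analyticity it vanishes on the $G$-translates, which cover $\{P\ne0\}$. Then $I=0$ and $V=\mathcal X$, in which polynomials are dense. In all other cases Lemma 9 applies. This proves 2).

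*Proof of 3).* If $V\ne\mathcal X$, Lemma 9 holds with $\Theta=\Theta_m$ and $m$ thin. Lemma 10 and partial fractions give $V\subset\mathcal S(m)$. Conversely, $\mathcal S(m)\ne\mathcal X$ by Lemma 8.

*Necessity in 1).* Let $r=r(H)\ge2$. Take homogeneous invariants $\mathbf P=(P_1,\dots,P_r)$ as in Lemma 3. After taking powers, we may assume that they have a common degree $d\ge2$.

For a polynomial $q$, define $\mathcal Tq\in\mathbb C[w_1,\dots,w_r]$ by averaging $q$ over $U$ and then taking the normalized trace from $\mathbb C[z]^G$ to $\mathbb C[\mathbf P]$. Then $\mathcal T1=1$ and $\mathcal T(A(\mathbf P)q)=A\,\mathcal Tq$. For generic $w$, the number $\mathcal Tq(w)$ is a mean of values of the averaged polynomial on closed orbits where $\mathbf P=w$.

Each closed orbit meets the closed cone $\{v:\langle Zv,v\rangle=0\text{ for all }Z\in\mathfrak g\}$. On this cone $\mathbf P$ vanishes only at $0$. Indeed, $\mathbf P(v)=0$ forces all homogeneous invariants of positive degree to vanish at $v$, and the closed orbit $Gv$ is then $\{0\}$. By homogeneity, $|v|\le C|\mathbf P(v)|^{1/d}$ on the cone. Hence

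$$|\mathcal Tq(w)|\le\max_{|z|\le C|w|^{1/d}}|q(z)|.$$

So $\mathcal T$ extends to entire functions with the same properties. On setting $w_3=\dots=w_r=0$, it maps functions of exponential type into $\mathcal E$.

Take $A^j$ and $\Phi$ from Lemma 12. Let $V$ consist of the functions annihilated by all $\Psi\in\mathcal A_0$ of the form $A^j(P_1,P_2)\hat\chi$, where $\chi$ is a test function. This is an $H$-variety.

Given $z$, choose $j$ with $A^j(P_1(z),P_2(z))\ne0$. Then choose $\chi$ adapted to $\omega_j(Ct)$ with $\hat\chi(z)\ne0$. The resulting $\Psi$ belongs to $\mathcal A_0$ and does not vanish at $z$. So $V$ contains no exponential.

On the other hand, put $f(x)=\Phi\big(\mathcal T(e^{x\cdot z})\big)$, where $\mathcal T$ acts in $z$. This function is continuous, and $f(0)=\Phi(1)\ne0$. For each $\Psi$ as above,

$$\Psi(\partial)f(x)=\Phi\big(A^j\,\mathcal T(\hat\chi(z)e^{x\cdot z})\big)=0.$$

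Thus $0\ne f\in V$. ■

*Proof of Theorem 1:* Let $H$ be the group of positive diagonal matrices of determinant one, and let $P=\pi$. Parts 2) and 3) of Theorem 3 apply. The closed span $V$ of (1) in $\mathcal X=L^p_{loc}$ is an $H$-variety, and $g$ is $\Lambda$-universal exactly when $V=\mathcal X$. The substitution $x_1\mapsto\lambda x_1$ sends $g\circ\pi$ to $g(\lambda\pi)$, and maps $\mathcal S(m)$ onto $\mathcal S(m(\cdot/\lambda))$.

*Sufficiency.* Let $g$ be a Bessel sum whose spectrum satisfies (4). Then $m$ and $m^*(c)=\sup_\lambda m(c/\lambda)$ are thin. Lemma 11 gives $g\circ\pi\in\mathcal S(m)$, and so $V\subset\mathcal S(m^*)$. By Lemma 8, $V$ is annihilated by nonzero test functions of arbitrarily small support. Density therefore fails on every $K$ with an interior point.

*Necessity.* If $V\ne\mathcal X$, then $V\subset\mathcal S(m')$ for some thin $m'$. Hence $g\circ\pi$ belongs to the $H$-variety

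$$V'=\bigcap_{\lambda\in\Lambda}\mathcal S(m'(\lambda\,\cdot)).$$

Put $m(c)=\min_{\lambda\in\Lambda}m'(\lambda c)$. By Lemma 8, every exponential monomial in $V'$ lies in $\mathcal S(m)$. Part 2) of Theorem 3 then gives $V'\subset\mathcal S(m)$. Since $m(c/\lambda)\le m'(c)$ for all $\lambda\in\Lambda$, condition (4) holds. By Lemma 11, $g$ is a Bessel sum with spectrum $m$. ■

*Proof of Corollary 2:* If $m(c_0)>0$ for some $c_0\ne0$, the sum (4) is at least $\sum_\lambda(1+|\lambda c_0|)^{-1/n}$. So when the series in the corollary diverges, (4) forces $m$ to be supported at $0$. By Theorem 1 and Lemma 11, a function that is not $\Lambda$-universal then has the form (2).

When the series converges, take $g(t)=Y_0(1,t)=\sum_l t^l/(l!)^n$. This function is not of the form (2). Its spectrum is the single point $1$, so (4) holds and $g$ is not $\Lambda$-universal. ■

*Proof of Corollary 4:* The functions $f$ in question form an $H$-variety. If it is nonzero, Theorem 3 shows that it contains some $e^{z_0\cdot x}$. Then $F(z)=\int_\Omega e^{z\cdot x}dx$ vanishes on $Hz_0$, and hence on the closure of $Gz_0$.

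If $P(z_0)=0$, this closure contains $0$, whereas $F(0)>0$. So $c=P(z_0)\ne0$, and $F$ vanishes on the whole hypersurface $P=c$.

This hypersurface contains points with arbitrarily small imaginary part. For $P=\pi$, take $(s,c/s,1,\dots,1)$ with $s$ real and large. For an indefinite form, choose real coordinates in which $P=z_1z_2+P'(z_3,\dots,z_n)$, and take $(s,c/s,0,\dots,0)$. Since $\Omega$ is bounded, $\operatorname{Re}e^{z\cdot x}>0$ on $\Omega$ at such points. This contradicts $F(z)=0$. ■

## V. Conclusion

The universal activations for Sigma–Pi networks have been characterized for every set of gains. The logarithmic polynomials of [6]–[8] are the part at $c=0$ of a family of hyper-Bessel obstructions, and a Müntz series decides whether the gains remove the rest. The same method determines exactly which reductive groups admit spectral analysis.

Two refinements are not settled here. The Bessel sums in Theorem 1 are shown to converge after mollification, not in the $L^p$ norm itself. Also, suppose that $r(H)=1$ but $\{P=1\}$ is not a single orbit. Then spectral analysis is proved for all $H$-varieties, but synthesis only under the hypothesis of Lemma 9, for example for varieties that do not contain the constants.
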